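# Sampling with Reflected Hamiltonian Monte Carlo in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a product of one-dimensional logconcave densities, conditioned on suitably sparse linear constraints, can be sampled in subquadratic time. For $n$ variables, the time is $\widetilde O(n^{3/2}\tau^2)$ when the constraints have treewidth $\tau$, and $\widetilde O(n^{3/2+o(1)})$ for flows and potentials on arbitrary graphs. The algorithm needs no warm start, rounding or smoothness, and it depends polylogarithmically on the conditioning and the accuracy. Up to subpolynomial factors, sampling thus costs as much as solving a linear program with the same constraints by a classical interior-point method.

The algorithm also estimates volumes and normalizing constants in nearly quadratic time. For the polytope of $k\times k$ doubly stochastic matrices, a sample takes $k^{3+o(1)}$ operations and the volume takes $k^{4+o(1)}$.

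## 1 Introduction

**Constraints are Sparse.** Many polytopes sampled in applications have short descriptions. Steady-state fluxes of a metabolic network, transportation plans and network flows are cut out by conservation laws in which a typical variable appears only a few times. At this scale, even storing a dense rounding matrix is expensive.

Kook, Lee, Shen and Vempala [1] therefore built a sampler around sparse Cholesky factorization. In their experiments, the time per effective sample grew subquadratically with the number of variables. Their proved bound is much larger: $\widetilde O(mk^3)$ steps from a warm start, for $m$ inequalities in dimension $k$.

**Problem Description.** We sample from the density

$$\pi(x)\propto \exp\Big(-\sum_{i=1}^n f_i(x_i)\Big)\quad\text{on}\quad P=\{x\in\mathbb R^n: Ax=b,\ l\le x\le u\}.\tag{1.1}$$

Each $f_i$ is convex and $G$-Lipschitz on $[l_i,u_i]$, and is given by an oracle for its value and right derivative. This covers uniform distributions, truncated Gaussians, and logistic and hinge losses. We assume $|l_i|,|u_i|\le R$ and that $P$ contains a point with $l+r\le x\le u-r$. That point is not given.

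For accuracy $\varepsilon<1/2$, the notation $\widetilde O$ hides powers of

$$\Lambda=\log\frac{2nR(1+GR)}{r\varepsilon}.$$

Time counts oracle calls and exact real operations, including elementary functions and standard random draws.

Write $L=\ker A$ and $d=\dim L\ge1$. We treat three classes.

* *Treewidth.* Join two rows of $A$ when some column is nonzero in both. A tree decomposition of this graph of width $\tau\ge1$ is given.
* *Flows.* $A$ is the incidence matrix of a directed graph with $n$ edges.
* *Potentials.* A graph with $n$ edges is given, $b=0$, and $L$ consists of the vectors $(y_v-y_w)_{vw\in E}$. Examples are gradient interface models and total-variation posteriors.

**The Quadratic Barrier.** Dikin walks [2, 5] and Riemannian Hamiltonian Monte Carlo [3, 4] have superlinear step bounds. The recent sampler of Gu, Shi, Tian and Yang [6] takes $\widetilde O(m)$ iterations from a cold start. Each iteration reads every constraint, so even a linear-time solver would leave a quadratic total.

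In the membership model, Liu, Peng, Stepin and Tang [7] use $\widetilde O(d^3)$ queries for rounding and for volume. The volume algorithm of [3] takes $\widetilde O(md^{2/3}/\varepsilon^2)$ steps, which is $n^{8/3}$ time even at linear cost per step.

By comparison, a linear program over $P$ needs only $\widetilde O(\sqrt n)$ linear systems [8]. For flows this gives time $\widetilde O(n^{3/2})$ [9].

> **Question.** *Can sparsity make sampling as fast as an interior-point method, from a cold start and regardless of conditioning?*

**Our Solution: Reflected HMC in a Sparse Basis.** The answer is yes for all three classes.

**Theorem 1.** *In the expected times below, one can draw a point within total variation distance $\varepsilon$ of $\pi$, and estimate $\int_Pe^{-\sum f_i}$ within a factor $1\pm\varepsilon$ with probability $3/4$.*

| Constraints | Sample | Integral or volume |
|---|---|---|
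| Treewidth $\tau$ | $\widetilde O(n^{3/2}\tau^2)$ | $\widetilde O(n^{3/2}\tau^2+n^2\tau/\varepsilon^2)$ |
| Flows | $\widetilde O(n^{3/2+o(1)})$ | $\widetilde O(n^{2+o(1)}/\varepsilon^2)$ |
| Potentials | $\widetilde O(n^{3/2})$ | $\widetilde O(n^2/\varepsilon^2)$ |

*Volume is Euclidean in the first row, and normalized by the lattice $L\cap\mathbb Z^n$ in the other two.*

The algorithm moves a particle that reflects off the constraints. We choose coordinates on $L$ in which every constraint normal is sparse, so a reflection is cheap. We also add to each $f_i$ a regularizer that acts like a logarithmic barrier near its kinks. At regularization weight $\lambda$, the particle mixes in time about $\lambda^{-1/2}$, and halving $\lambda$ takes about $\sqrt{n\lambda}$ annealing phases. The product is $\sqrt n$ for every $\lambda$.

Several ingredients come from earlier work.

* Reflected dynamics were used for sampling in [12, 13]. Their square-root mixing time is due to Lu and Wang [14] for smooth potentials and to Eberle and Lörler [15] with a boundary; see also [7]. We give a short proof of the version we need.
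* Skipping distant constraints follows Mangoubi and Vishnoi [16], and lazy updates follow event-driven billiard simulation [17].
* Annealing a barrier appears in [18, 6], and tuning one particle from the others in [19].
* Our bases draw on cycle-based Laplacian solvers [20], spanner embeddings [10] and multiwavelets [21].

Our algorithm differs from that of [1], and we report no experiments. We do not treat arbitrary sparse matrices or bit complexity. We also do not reach the almost-linear times known for optimization [10, 11].

Section 2 presents the algorithm and Section 3 constructs the bases. The remaining proofs are in Appendices A–C. Appendix D lists notation and the standard facts (S1)–(S8).

## 2 Algorithm: Sparse Reflected HMC

Throughout, $C$ denotes a sufficiently large absolute constant that may change between occurrences. The parameter $\delta=e^{-C\Lambda}$ is a failure probability, small enough to survive all our union bounds.

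### 2.1 Basics of Reflected HMC

Let $Q\subset\mathbb R^N$ be a full-dimensional polyhedron with a probability density $\mu\propto e^{-c\cdot z}$. Let $C_P(\mu)$ be its Poincaré constant.

> **Algorithm 1: one step from $z$, with time parameter $T$**
>
> 1. With probability $1/2$, return $z$.
> 2. Draw $v\sim\mathcal N(0,I)$ and $t$ uniform in $[0,T]$.
> 3. Follow $\dot z=v$, $\dot v=-c$ for time $t$, reflecting $v$ at each facet. Return the position.

**Lemma 2.** *If $T\ge2\sqrt{C_P(\mu)}$, this lazy chain is reversible for $\mu$ and has spectral gap at least $1/48$.*

### 2.2 Efficient Computation of Trajectories

In our application there are about $n$ collisions per unit time. A direct implementation meets two difficulties.

1. Finding the next collision requires looking at all constraints.
2. In coordinates that make $\mu$ well conditioned, the facet normals are usually dense.

**Avoiding Constraint Checks.** Suppose $N\le2n$ and

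$$Q=\{z: M_iz\in K_i,\ i=1,\dots,n\}.$$

Each $M_i$ has two rows, each of norm at most one and with at most $s$ nonzeros. Each $K_i$ is a convex polygon, possibly unbounded. We assume that in $\widetilde O(1)$ time we can test membership in $K_i$ and list its edges meeting a square of some fixed side length $e^{-\widetilde O(1)}$.

The *depth* $\phi_i(z)$ is the $\ell_\infty$-distance from $M_iz$ to the complement of $K_i$. Put $h_i=\mathbb E_\mu\phi_i$.

**Lemma 3.** *Let $U\ge\sum_i1/h_i$ be given, with $T,U\le e^{\widetilde O(1)}$. Algorithm 1 has an implementation that, for $z\sim\mu$, is exact on an event of probability $1-\delta$. Its expected time on that event is $\widetilde O(s(n+TU))$.*

**Keeping Normals Sparse.** Write $\|x\|_D^2=x^\top Dx$.

**Definition.** The subspace $L$ has *$(s,\kappa,\mathcal T)$-bases*, where $s,\kappa\ge1$, if the following holds. For every positive diagonal $D$ with entries $e^{\pm\widetilde O(1)}$, one can compute in expected time $\mathcal T$ a matrix $F\in\mathbb R^{n\times d}$ with range $L$, at most $s$ nonzeros per row, and

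$$F^\top DF\succeq I,\qquad \operatorname{Tr}(F^\top DF)\le\kappa^2n.\tag{2.1}$$

The columns of $F$ may be dense. The first condition in (2.1) controls the mixing time, and the second controls the number of collisions.

**Theorem 4.** *Suppose $L$ has $(s,\kappa,\mathcal T)$-bases. Suppose we are also given*

* *a solution $x^0$ of $Ax=b$ with $\|x^0\|_\infty\le2nR$, and*
* *a set $B$ of $d$ coordinates with $\|x\|_1\le\chi\|x_B\|_1$ on $L$, where $\chi=e^{\widetilde O(1)}$.*

*Then sampling takes expected time $\widetilde O(\sqrt n\,\mathcal T+n^{3/2}s\kappa)$. Estimating the integral with respect to $dx_B$ takes an additional $\widetilde O(n^2s\kappa/\varepsilon^2)$.*

### 2.3 Choice of the Metric via a Regularizer

Translate by $x^0$ and rescale, so that $b=0$ and $[l_i,u_i]\subset[-1,1]$. Subtract constants so that $f_i(l_i)=0$. This changes $\Lambda$ by a constant factor. We ignore coordinates that vanish identically on $L$.

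Extend $f_i$ to a convex function $\bar f_i$ on $\mathbb R$, with slopes $\pm S$ outside $[l_i,u_i]$. For a large enough $S=e^{O(\Lambda)}$, this changes the distribution and its normalizing constant negligibly (Appendix C.1). All inequality constraints have now become kinks.

Call a convex $f:\mathbb R\to\mathbb R$ *admissible* if the measure $f''$ is supported in $[-1,1]$ and the slopes at $\pm\infty$ are $\pm S_f$, where $e^{-\widetilde O(1)}\le S_f\le S$. Write

$$\Delta_f(y,a)=f(y+a)+f(y-a)-2f(y).$$

This is nondecreasing in $a\ge0$.

**Spreading Curvature.** Fix a large $N_0=e^{\widetilde O(1)}$. Consider all half-open dyadic intervals $I=(j2^k,(j+1)2^k]$ with length in $[1/N_0,N_0]$. Let $J=\widetilde O(1)$ be the number of lengths, and put $\omega=1/(24J)$.

For each $I$ with $m_I=f''(I)>0$, define two convex functions that vanish far to the left.

* $f_I''$ is the restriction of $f''$ to $I$.
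* $p_I''$ is uniform on an interval of length $6|I|$, with the same mass and barycenter as $f_I''$.

Set

$$\theta_I=\omega\min\Big(1,\frac1{m_I|I|}\Big),\quad \psi_I=\theta_I(p_I-f_I),\quad \psi=\sum_I\psi_I,\quad q=\sum_I\theta_Ip_I''.$$

Each $\psi_I$ is supported on the support of $p_I''$. It is computable from values and right derivatives of $f$, so evaluating $\psi$ takes $\widetilde O(1)$ time.

Given admissible functions, one for each coordinate, and $\lambda\in[0,1]$, let $g_i$ be the $i$-th function plus $\lambda$ times its regularizer. We call $\pi_g\propto e^{-\sum g_i(x_i)}$ on $L$ a *regularized measure of weight $\lambda$*. Put $T_\lambda=\min(\lambda^{-1/2},\sqrt n)$.

Let $\bar x_i$ and $\sigma_i$ be the mean and standard deviation of $x_i$ under $\pi_g$. A point $\hat x$ is *central* if $|\hat x_i-\bar x_i|\le\sigma_i/18$ for all $i$.

> **Algorithm 2: Mix$(x;\hat x)$ for $\pi_g$**
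>
> 1. By bisection, find $\rho_i$ with $6\le\Delta_{g_i}(\hat x_i,\rho_i)\le7$. Compute $F$ for $D=\operatorname{diag}(\rho_i^{-2})$.
> 2. Let $k_i=g_i'(\hat x_i)$ and $e_i(y)=g_i(y)-g_i(\hat x_i)-k_i(y-\hat x_i)$. Let $\hat e_i$ be the piecewise linear interpolant of $e_i$ on the grid $\frac{\delta}{2nS}\mathbb Z$, evaluated on demand.
> 3. Writing $y=x+F\alpha$, let $\mu(\alpha,\zeta)\propto e^{-\sum(k_iy_i+\zeta_i)}$ on $Q=\{\zeta_i\ge\hat e_i(y_i)\ \forall i\}$.
> 4. Start at $\alpha=0$ and $\zeta_i=\hat e_i(x_i)+E_i$, with independent standard exponentials $E_i$. Run $C\Lambda$ steps of Algorithm 1 with $T=\widetilde O(T_\lambda)$, and return $y$.

The polyhedron $Q$ has the form of Section 2.2. Take $M_i(\alpha,\zeta)=(F_i\alpha/a_i,\zeta_i)$, where $F_i$ is the $i$-th row of $F$ and $a_i=\rho_i+\|F_i\|$.

**Lemma 5.** *Suppose $\hat x$ is central. Then $\rho_i=e^{\pm\widetilde O(1)}$ and $\sum_i1/h_i\le C\kappa n$. Moreover, $\mu$ has Poincaré constant $\widetilde O(T_\lambda^2)$, and so does $\pi_g$ in the norm $\|\cdot\|_D$.*

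**Corollary 6.** *Fix a central $\hat x$, and let the law of $x$ be at most $2\pi_g$. Then the output of Mix is within $\widetilde O(\delta)$ of $\pi_g$ in total variation. Outside an event of probability $\widetilde O(\delta)$, the expected time is $\mathcal T+\widetilde O(ns\kappa T_\lambda)$.*

*Proof.* Since $0\le\hat e_i-e_i\le\delta/n$, the $y$-marginal of $\mu$ is within a factor $e^{\pm\delta}$ of $\pi_g$. The starting law is therefore at most $3\mu$, and exact steps preserve this bound. Apply Lemmas 2, 3 and 5. ∎

### 2.4 Annealing

**Lemma 7.** *There is an explicit sequence $\pi_0,\dots,\pi_K$ on $L$, with $K=\widetilde O(\sqrt n)$, satisfying the following.*

1. *$\pi_0\propto e^{-\beta\|x_B\|_1}$ for some $\beta>0$, and $\pi_K\propto e^{-\sum\bar f_i}$.*
2. *For $j\ge1$, $\pi_j$ is a regularized measure of weight $\lambda_j$, and $\sum_jT_{\lambda_j}=\widetilde O(\sqrt n)$.*
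3. *Let $Y_j=d\pi_j/d\pi_{j-1}$ and $c_0=10^{-4}$. Under $\pi_{j-1}$, we have $\mathbb EY_j^2\le2$ and $\Pr(|Y_j-1|>c_0)\le\delta$.*

> **Algorithm 3: the sampler**
>
> 1. Draw $C\Lambda$ independent particles from $\pi_0$.
> 2. For $j=1,\dots,K$, update the particles one at a time. Replace a particle $x$ by Mix$(x;\hat x)$ for $\pi_j$, where $\hat x$ is the mean of the *other* particles.
> 3. Return the first particle.

Under $\pi_0$, the coordinates in $B$ are independent Laplace variables. We count the time to recover $x\in L$ from $x_B$ as part of $\mathcal T$. In Section 3 this is a tree traversal or one sparse linear solve.

Appendix C proves Lemma 7 and deduces Theorem 4.

## 3 Sparse Bases for Structured Instances

This section verifies the hypotheses of Theorem 4 for the three classes, which proves Theorem 1.

### 3.1 Small Treewidth

**Lemma 8.** *In the treewidth case one can take $s=\widetilde O(\tau)$, $\kappa=1$ and $\mathcal T=\widetilde O(n\tau^2)$. Suitable $x^0$ and $B$ can be found in the same time.*

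*Proof.* Recursively splitting the tree decomposition at a centroid gives a path decomposition with bags of size $w=O(\tau\log 2n)$. The support of each column is a clique, so it lies in a bag. Sort the columns by these bags. Then at most $w$ rows have nonzeros on both sides of any cut in the column order.

**The basis.** Put $\tilde A=AD^{-1/2}$. For a dyadic interval $I$ of columns, define two spaces of vectors supported in $I$.

* $L_I$ consists of those annihilated by $\tilde A$.
* $N_I$ consists of those annihilated by the rows of $\tilde A$ whose support lies inside $I$.

At most $2w$ rows have nonzeros both inside and outside $I$. Hence the orthogonal complement $N_I\ominus L_I$ has dimension at most $2w$. Working upward from singletons, we maintain an orthonormal basis of it.

If $I$ has halves $I_1,I_2$, then

$$L_{I_1}\oplus L_{I_2}\subset L_I\subset N_I\subset N_{I_1}\oplus N_{I_2}.$$

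So $N_I\ominus L_I$ and $L_I\ominus(L_{I_1}\oplus L_{I_2})$ lie in the span of the at most $4w$ vectors stored for the halves. Only $4w$ rows can be nonzero on that span. Orthonormal bases of both spaces therefore cost $O(|I|w^2)$ operations.

Together, the bases of the spaces $L_I\ominus(L_{I_1}\oplus L_{I_2})$, and of $L_I$ for singletons, form an orthonormal basis of $\ker\tilde A$. Each coordinate appears in $O(w\log 2n)$ of its vectors. Multiplying by $D^{-1/2}$ gives $F$ with $F^\top DF=I$.

**The set $B$.** Maintain a maximal independent set $S_I$ of the columns of $A$ in $I$. A dependency among $S_{I_1}\cup S_{I_2}$ is determined by the image of its $I_1$ part, and that image is supported on rows crossing the middle cut. The dependencies thus form a space of dimension $k\le w$, which the procedure above computes in time $\widetilde O(|I|w^2)$.

In the same time, strong rank-revealing QR [22] finds $k$ coordinates such that the basis of this space normalized to the identity on them has entries of absolute value at most $2$. Remove those coordinates to obtain $S_I$. Each removed column is a combination of the retained ones with coefficients of $\ell_1$-norm at most $2n$.

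Let $B$ be the complement of the final set. Composing over the levels gives $\chi=(2n)^{O(\log 2n)}$.

Finally, let $x^0$ be the least-norm solution of $Ax=b$, found by sparse Cholesky factorization. Its norm is at most $\sqrt nR$. ∎

After dependent rows are removed, Euclidean volume on $L$ equals $dx_B$ times $\sqrt{\det AA^\top}/|\det A_{B^c}|$. Two sparse Cholesky factorizations give this factor.

### 3.2 Flows

In both graph classes we treat components separately and use two known results.

* *Low-stretch trees* [23]. For a connected multigraph with $n$ edges and positive lengths, one can find in $\widetilde O(n)$ time a spanning tree of total stretch $\widetilde O(n)$. The stretch of an edge is the length of its tree path divided by its own length.
* *Spanners with embeddings* [10, Theorem 5.1, static case]. There is $\gamma=n^{o(1)}$, $\gamma\ge2$, with the following property. Given a simple graph with $N\le O(n)$ vertices, at most $n$ edges and maximum degree $\Delta$, one can find in time $n^{1+o(1)}$ a subgraph with at most $\gamma N$ edges. One also gets, for every edge, a path of length at most $\gamma$ in the subgraph joining its endpoints. Each vertex lies on at most $\gamma\Delta$ of these paths. The output can be checked, so we repeat until it is correct.

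For any spanning tree, let $B$ be the non-tree edges and let $x^0$ route $b$ along the tree. Then $\chi\le n$, and $dx_B$ is the lattice normalization.

The fundamental cycles of a low-stretch tree, suitably scaled, satisfy (2.1). However, one tree edge may lie in very many of them. We reroute most cycles through a few others and recurse.

**Lemma 9.** *For flows one can take $s,\kappa=\widetilde O(n^{o(1)})$ and $\mathcal T=\widetilde O(n^{1+o(1)})$.*

*Proof.* Take a low-stretch tree for the lengths $D_e$. Let $c_e$ be the fundamental cycle of a non-tree edge $e$. Every $x\in L$ equals $\sum_ex_ec_e$ over the non-tree edges, and

$$\sum_e\|c_e\|_D^2/D_e=\widetilde O(n).\tag{3.1}$$

Split the non-tree edges into $\widetilde O(1)$ classes, with $\|c_e\|_D^2\in[\ell,2\ell]$ on each class for some $\ell$. We handle the classes separately.

The recursion receives a subset $E$ of a class with weights $w_e>0$. Initially $E$ is the whole class and $w_e=1/D_e$. It returns a basis of $\operatorname{span}\{c_e:e\in E\}$ in which the coefficients $\alpha$ of any $x$ in that span satisfy

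$$\|\alpha\|^2\le\sum_{e\in E}x_e^2/w_e.\tag{3.2}$$

Let $M=\lceil3\gamma\exp(\sqrt{\log n\log\gamma})\rceil=n^{o(1)}$. If $|E|\le M$, return the vectors $\sqrt{w_e}\,c_e$.

**One level.** Otherwise, split the tree into at most $2|E|/M+1$ edge-disjoint subtrees. Assign each endpoint of each edge of $E$ to a subtree containing it, with at most $2M$ endpoints per subtree. To do this, group endpoints greedily from the leaves upward, closing a group once it has at least $M$.

View $E$ as a multigraph on the subtrees, and apply the spanner result to its underlying simple graph. Parallel edges share a path, and loops get the empty path. We obtain $E'\subset E$ with $|E'|\le3\gamma|E|/M$, and a simple path $\Pi(e)\subset E'$ for every $e\in E\setminus E'$. Set $\Pi(e)=\{e\}$ for $e\in E'$. Each subtree is visited by $O(\gamma M^2)$ paths.

For $e\in E\setminus E'$, join $e$ and the edges of $\Pi(e)$ into a closed walk, using tree paths inside the visited subtrees. A circulation is determined by its non-tree coordinates, so this walk gives

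$$\hat c_e=c_e+\sum_{e'\in\Pi(e)}\pm c_{e'}.$$

Output the columns $\sqrt{2w_e}\,\hat c_e$. Recurse on $E'$ with weights

$$w'_{e'}=2\gamma\sum_{e\in E:\,e'\in\Pi(e)}w_e.$$

**Coefficients.** We have $x=\sum_{E\setminus E'}x_e\hat c_e+\sum_{E'}x'_{e'}c_{e'}$, where $x'_{e'}=\sum_{e:\,e'\in\Pi(e)}\pm x_e$. The new columns contribute at most half of the right side of (3.2). By Cauchy–Schwarz and $|\Pi(e)|\le\gamma$,

$$\sum_{e'\in E'}\frac{(x'_{e'})^2}{w'_{e'}}\le\frac1{2\gamma}\sum_{e'\in E'}\ \sum_{e:\,e'\in\Pi(e)}\frac{x_e^2}{w_e}\le\frac12\sum_{e\in E}\frac{x_e^2}{w_e}.$$

This proves (3.2) by induction. Summing over the classes gives $F^\top DF\succeq I$.

**Trace and sparsity.** There are $k\le2+\sqrt{\log n/\log\gamma}$ levels. The total weight grows by a factor at most $2\gamma^2$ per level, and $\|\hat c_e\|_D^2\le2(\gamma+1)^2\ell$. By (3.1),

$$\operatorname{Tr}(F^\top DF)\le(C\gamma^2)^{k}\,\widetilde O(n)=\widetilde O(n^{1+o(1)}).$$

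A tree edge appears in $\hat c_e$ only if the walk visits its subtree. A non-tree edge appears only if the walk visits the subtrees of its endpoints. So each edge appears in $O(\gamma M^2)$ columns per level and class. This also bounds the time to write down the columns. ∎

### 3.3 Potentials

Take $x^0=0$ and let $B$ be a spanning tree. Again $\chi\le n$ and $dx_B$ is the lattice normalization.

**Lemma 10.** *For potentials one can take $s,\kappa=\widetilde O(1)$ and $\mathcal T=\widetilde O(n)$.*

*Proof.* Take a low-stretch tree for the lengths $1/D_e$, oriented away from a root. Use the coordinates $\sqrt{D_e}\,x_e$ on its edges. The resulting basis satisfies (2.1), since the trace is the total stretch.

Order the tree edges by a heavy-path decomposition. Every row of the basis matrix is then a signed sum of $O(\log n)$ restrictions of the vector $(D_e^{-1/2})$ to intervals.

Rotate to the orthonormal Haar basis adapted to this vector. It consists of the normalized vector itself and one element for each dyadic interval: the unit combination of the restrictions to the two halves that is orthogonal to the restriction to the whole. The restriction to any interval has $O(\log n)$ nonzero coefficients in this basis, computable from prefix sums. The rotation preserves (2.1). ∎

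## References

[1] Y. Kook, Y. T. Lee, R. Shen, S. Vempala. Sampling with Riemannian Hamiltonian Monte Carlo in a constrained space. NeurIPS, 2022.

[2] R. Kannan, H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. *Math. Oper. Res.*, 2012.

[3] Y. T. Lee, S. Vempala. Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. STOC, 2018.

[4] K. Gatmiry, J. Kelner, S. Vempala. Sampling polytopes with Riemannian HMC: faster mixing via the Lewis weights barrier. COLT, 2024.

[5] Y. Chen, Y. Kook. On two proofs of $d^2$ mixing of weighted Dikin walks. arXiv:2608.28566.

[6] A. Gu, B. Shi, K. Tian, H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.

[7] Y. P. Liu, R. Peng, A. Stepin, C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.

[8] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Math. Program.*, 1988.

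[9] S. Daitch, D. Spielman. Faster approximate lossy generalized flow via interior point algorithms. STOC, 2008.

[10] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022.

[11] S. Dong, Y. T. Lee, G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. STOC, 2021.

[12] A. Pakman, L. Paninski. Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. *J. Comput. Graph. Statist.*, 2014.

[13] E. Gryazina, B. Polyak. Random sampling: billiard walk algorithm. *European J. Oper. Res.*, 2014.

[14] J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.*, 2022.

[15] A. Eberle, F. Lörler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. Preprint, 2024.

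[16] O. Mangoubi, N. Vishnoi. Faster polytope rounding, sampling, and volume computation via a sub-linear ball walk. FOCS, 2019.

[17] B. Lubachevsky. How to simulate billiards and similar systems. *J. Comput. Phys.*, 1991.

[18] Y. Kook, S. Vempala. Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. COLT, 2024.

[19] J. Goodman, J. Weare. Ensemble samplers with affine invariance. *Commun. Appl. Math. Comput. Sci.*, 2010.

[20] J. Kelner, L. Orecchia, A. Sidford, Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. STOC, 2013.

[21] J. Tausch, J. White. Multiscale bases for the sparse representation of boundary integral operators on complex geometry. *SIAM J. Sci. Comput.*, 2003.

[22] M. Gu, S. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 1996.

[23] M. Elkin, Y. Emek, D. Spielman, S.-H. Teng. Lower-stretch spanning trees. *SIAM J. Comput.*, 2008.

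[24] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[25] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[26] E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration, *Invent. Math.*, 2009; and Isoperimetric bounds on convex manifolds, *Contemp. Math.*, 2011.

[27] M. Gromov, V. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 1983.

[28] S. Bobkov, M. Madiman. Concentration of the information in data with log-concave distributions. *Ann. Probab.*, 2011.

[29] I. Cornfeld, S. Fomin, Ya. Sinai. *Ergodic Theory*. Springer, 1982.

## A Deferred Details of Reflected HMC

### A.1 Mixing rate: proof of Lemma 2

Let $\varphi$ be bounded with mean zero, and let $\xi$ be the vector field from (S7). Run the stationary flow $(z_t,v_t)$ and put $H_t=v_t\cdot\xi(z_t)$. Since $\xi$ is tangent to the boundary, reflections do not change $H_t$. Hence

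$$H_T-H_0=\int_0^T\Gamma_t\,dt,\qquad \Gamma_t=v_t^\top\nabla\xi(z_t)v_t-c\cdot\xi(z_t).$$

To justify this for $\xi\in H^1(\mu)$, first multiply $\xi$ by a cutoff, and then approximate it in $H^1$ by smooth fields. Their normal traces tend to zero, so by (S8) the expected sum of their absolute jumps tends to zero. All other terms converge by stationarity.

Gaussian moments give $\mathbb E[\Gamma_t\mid z_t]=-\varphi(z_t)$. With norms in $L^2(\mu)$, they also give

$$\mathbb E\Gamma_t^2=\|\varphi\|^2+2\,\mathbb E\|\nabla\xi\|_{\rm HS}^2\le3\|\varphi\|^2.$$

Furthermore, $\mathbb E[\varphi(z_0)H_0]=0$ and $\mathbb EH_T^2\le C_P\|\varphi\|^2$.

Let $\mathcal E=\frac1{2T}\int_0^T\mathbb E(\varphi(z_t)-\varphi(z_0))^2dt$ be the Dirichlet form of the non-lazy chain. Then

$$T\|\varphi\|^2=-\mathbb E[\varphi(z_0)H_T]+\int_0^T\mathbb E\big[(\varphi(z_0)-\varphi(z_t))\Gamma_t\big]dt\le\sqrt{C_P}\,\|\varphi\|^2+T\sqrt{6\mathcal E}\,\|\varphi\|.$$

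For $T\ge2\sqrt{C_P}$ this gives $\mathcal E\ge\|\varphi\|^2/24$. Laziness halves the gap, and reversibility follows from (S8). ∎

### A.2 Efficiency: proof of Lemma 3

**Small depth is unlikely.** The function $\phi_i$ is concave on $Q$, so $\Pr(\phi_i\ge a)$ is logconcave in $a$ by (S1). If it equals $e^{-\theta}$ at $a$, it is at most $e^{-\theta a'/a}$ for $a'\ge a$. Thus $h_i\le a+a/\theta$, which implies

$$\Pr(\phi_i<a)\le2a/h_i.\tag{A.1}$$

Let $w_j$ be the integral of the density $\mu$ over facet $j$, let $\mathbf n_j$ be its inner unit normal, and put $w=\sum_jw_j$. A point within distance $a$ of $\partial Q$ has some $\phi_i\le a$. Letting $a\to0$ in (A.1) gives $w\le2U$. The divergence theorem gives $c=\sum_jw_j\mathbf n_j$, so $\|c\|\le w$.

**Speeds are bounded.** Each coordinate of $M_iv_t$ is affine between collisions. Its extreme values therefore occur at the two ends of the trajectory, or just before or after a collision.

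By (S8) there are $O(Tw)$ collisions in expectation. By Cauchy–Schwarz, the fraction of their velocity distribution on which a fixed coordinate exceeds $\bar v$ in absolute value is $O(e^{-\bar v^2/4})$. So for some $\bar v=\widetilde O(1)$, with probability $1-\delta/2$,

$$\|M_iv_t\|_\infty\le\bar v\quad\text{for all }i\text{ and all }t\le T.$$

**Collisions are separated.** Let $N_\eta$ count the collisions in a time interval of length $\eta\le1/w$. By (S8), $\mathbb EN_\eta=\eta w/\sqrt{2\pi}$.

If $N_\eta=0$, then $z+y\in Q$ for $y=\eta v-\eta^2c/2$. The function $y\mapsto\mu\{z:z+y\in Q\}$ is logconcave and equals one at zero. Its derivative there in direction $y$ is $-k(y)$, where $k(y)=\sum_jw_j(\mathbf n_j\cdot y)_-$. So the function is at most $e^{-k(y)}$, and

$$\Pr(N_\eta\ge1)\ge\mathbb E\big[k(y)-k(y)^2/2\big]\ge\eta w/\sqrt{2\pi}-C\eta^2w^2.$$

Subtracting from $\mathbb EN_\eta$ gives $\Pr(N_\eta\ge2)\le C\eta^2w^2$.

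Divide time into cells of length $\eta=e^{-\widetilde O(1)}$. For small enough $\eta$, with probability $1-\delta/2$ no cell contains two collisions. We work on this event and the speed event.

**Implementation.** Each coordinate of $z$ stores its position and velocity at its last update. Its acceleration is constant, so its current value costs $O(1)$ to compute. Reading $M_iz$ or reflecting in a facet then costs $O(s)$.

A priority queue holds the grid time at which each constraint is next due. Cells in which nothing is due are skipped.

When $i$ is due, find the largest power of two $k\ge1$ such that the square of radius $2\bar v\eta k$ around $M_iz$ lies in $K_i$. Testing its four corners suffices, and we stop the search once $k\eta\ge T$.

* If such a $k$ exists, constraint $i$ cannot be hit in the next $k$ cells. Postpone it for that long.
* Otherwise, list the nearby edges of $K_i$ and solve quadratic equations for the first exit time in this cell. Make $i$ due at the next grid time.

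Perform the earliest collision found in the cell, if there is one. On our event this reproduces the exact trajectory.

**Number of checks.** The depth $\phi_i(z_t)$ is $\bar v$-Lipschitz in $t$. Between two consecutive checks $k$ cells apart, it stays below $5\bar v\eta k$. The number of checks of $i$ is therefore at most

$$1+5\int_0^T\frac{\bar v\,dt}{\max(\phi_i(z_t),\bar v\eta)}.$$

By stationarity and (A.1), this has expectation $\widetilde O(1+T/h_i)$. Each check costs $\widetilde O(s)$, and summing over $i$ finishes the proof. ∎

## B Condition Number Independence via the Regularizer

### B.1 Properties of the regularizer

**Lemma 11.** *Let $f$ be admissible and $g=f+\lambda\psi$ with $\lambda\in[0,1]$.*

1. *$|\psi|\le1$ and $g''\ge\lambda q$. In particular, $g$ is convex and $S$-Lipschitz.*
2. *If all $|\epsilon_I|\le1$, then $(\sum_I\epsilon_I\psi_I')^2\le2q$ almost everywhere.*
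3. *If $\Delta_g(y,a)\ge5$ and $a\le N_0/2$, then $q\ge\omega/(72a^2)$ on $[y-a,y+a]$.*

*Proof.* The measures $p_I''$ and $f_I''$ have equal mass and barycenter, so $\psi_I$ vanishes outside the support of $p_I''$. On that support, $|\psi_I'|\le\theta_Im_I\le\omega/|I|$, and so $|\psi_I|\le3\omega$. Each point lies in at most seven supports of each length. Hence $|\psi|\le21\omega J\le1$.

At each point $y$ we have $\sum_{I\ni y}\theta_I\le\omega J\le1$. So $f-\lambda\sum\theta_If_I$ is convex, which gives $g''\ge\lambda q$. The slopes of $g$ at infinity are those of $f$. This proves part 1.

For part 2, sum over the supports containing the given point and apply Cauchy–Schwarz:

$$\Big(\sum\theta_Im_I\Big)^2\le\Big(\sum\frac{\theta_Im_I}{6|I|}\Big)\Big(\sum6|I|\theta_Im_I\Big)\le q\cdot42\omega J\le2q.$$

For part 3, the bound $|g-f|\le1$ gives $\Delta_f(y,a)\ge1$. Hence $a\ge1/(2S)$, and $f''$ has mass at least $1/a$ on $(y-a,y+a)$.

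Cover this interval by at most three dyadic intervals of a common length in $[a,2a)$. One of them has $m_I\ge1/(3|I|)$. Its barycenter is within $3|I|$ of every point of $[y-a,y+a]$. At those points,

$$q\ge\frac{\theta_Im_I}{6|I|}\ge\frac{\omega}{18|I|^2}\ge\frac\omega{72a^2}.\qquad∎$$

### B.2 Proof of Lemma 5

**Range of the scales.** Up to an additive constant, the potential $\sum g_i$ is within $O(nS)$ of a weighted $\ell_1$-norm whose weights are at least $e^{-\widetilde O(1)}$. By (S6), $\mathbb E\|x\|_1\le e^{\widetilde O(1)}$, and so $|\hat x_i|\le e^{\widetilde O(1)}$.

If $\pm S_f$ are the limiting slopes of $g_i$, then

$$2S_f(a-|\hat x_i|-1)-4\le\Delta_{g_i}(\hat x_i,a)\le2Sa.$$

Thus $\rho_i=e^{\pm\widetilde O(1)}$. These bounds do not depend on $N_0$, so we choose $N_0$ large enough for every use of Lemma 11(3) below.

**Marginals.** Write the density of $x_i$ as $e^{-W}/\sigma_i$. By (S1), $W-g_i$ is convex. By (S2), $W\ge0$ everywhere, and $W\le\log16$ within $\sigma_i/18$ of $\hat x_i$. So $\Delta_{g_i}(\hat x_i,\sigma_i/18)\le2\log16<6$, and therefore

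$$\rho_i\ge\sigma_i/18.\tag{B.1}$$

The same bounds give $|W'(\hat x_i)|\le C/\sigma_i$. By convexity of $W-g_i$,

$$0\le e_i(x_i)\le W(x_i)+C|x_i-\hat x_i|/\sigma_i.$$

For $a\ge1$, (S2) gives $\Pr(W(x_i)>a)\le e^{1-a}+2ae^{-a}$. Hence, for $M=C\Lambda$, the convex set

$$\mathcal B=\{x\in L:\ |x_i-\hat x_i|\le M\rho_i\ \text{ and }\ e_i(x_i)\le M\ \text{ for all }i\}$$

has probability at least $0.99$.

**Curvature on $\mathcal B$.** Let $q_i$ be the function $q$ of coordinate $i$. We claim that on $\mathcal B$,

$$\max\big(\rho_i^{-2},\ e_i'(x_i)^2\big)\le\frac{CM^2}{\omega}\,q_i(x_i).\tag{B.2}$$

The first bound is Lemma 11(3) with $y=\hat x_i$ and $a=M\rho_i$.

For the second, put $a=(M+5)/|e_i'(x_i)|$. If $a>M\rho_i$, the second bound follows from the first. Otherwise, convexity and $e_i\ge0$ give

$$\Delta_{g_i}(x_i,a)\ge a|e_i'(x_i)|-e_i(x_i)\ge5,$$

and Lemma 11(3) applies with $y=x_i$.

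**Poincaré constants.** Let $x\sim\pi_g$ and $\zeta_i=e_i(x_i)+E_i$. Let $\varphi(x,\zeta)$ be 1-Lipschitz for the norm $(\|x\|_D^2+\|\zeta\|^2)^{1/2}$. We may extend it to $\mathbb R^{2n}$ and assume it is smooth.

Condition on $x\in\mathcal B$. Apply (S3) to $x$ and the Poincaré constant $4$ of the exponential distribution to $E$. By (B.2),

$$\operatorname{Var}\varphi\le\mathbb E\sum_i\frac{(\partial_{x_i}\varphi+e_i'\,\partial_{\zeta_i}\varphi)^2}{\lambda q_i}+4\le\frac{CM^2}{\omega\lambda}.$$

Also, the set where $x\in\mathcal B$ and all $E_i\le M$ has diameter $O(M\sqrt n)$. Using the better of these two bounds, $\varphi$ is within $\widetilde O(T_\lambda)$ of a constant with probability at least $0.95$.

Replacing $e_i$ by $\hat e_i$ changes the law of $x$ by $O(\delta)$ and moves $\zeta$ by at most $\delta$. Since $F^\top DF\succeq I$, a 1-Lipschitz function of $(\alpha,\zeta)$ is 1-Lipschitz in the norm above. Both Poincaré bounds now follow from (S4).

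**Depths.** By (S2) and (B.1), with probability at least an absolute constant under $\mu$, we have $|y_i-\hat x_i|\le\rho_i/2$ and $\zeta_i\ge9$. The choice of $\rho_i$ gives $\hat e_i\le8$ within $\rho_i$ of $\hat x_i$. On this event, therefore, $\phi_i\ge\rho_i/(2a_i)$. It follows that

$$\sum_i\frac1{h_i}\le C\sum_i\Big(1+\frac{\|F_i\|}{\rho_i}\Big)\le Cn+C\sqrt{n\operatorname{Tr}(F^\top DF)}\le C\kappa n.\qquad∎$$

## C Deferred Details of Annealing

### C.1 Replacing walls by kinks

Let $x^*\in P$ have slack at least $r$, and let $V=\sum\bar f_i$. For a relative boundary point $y$ of $P$, consider the ray $x^*+\theta(y-x^*)$. After the normalization of Section 2.3, $\|y-x^*\|_1\le2n$.

* For $\theta>1$, we have $V\ge V(y)+(Sr-2Gn)(\theta-1)$.
* For $0<\theta<1$, we have $V\le V(y)+2Gn(1-\theta)$, and so $e^{-V}\ge e^{-V(y)}\theta^{2Gn}$.

Integrate against $\theta^{d-1}d\theta$. The ratio of the mass outside $P$ to the mass inside is at most

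$$\frac{d+2Gn}{Sr-2Gn-d}.$$

This is at most $\delta$ for a suitable $S=e^{O(\Lambda)}$.

### C.2 The schedule: proof of Lemma 7

Let $H$ be the change in the potential during one step, and let $\sigma=1/(C\log(1/\delta))$. Since $Y_j=e^{-(H-\mathbb EH)}/\mathbb Ee^{-(H-\mathbb EH)}$, property 3 follows once

$$\|H-\mathbb EH\|_{\exp}\le\sigma\quad\text{under }\pi_{j-1}.\tag{C.1}$$

Put $\gamma_0=\sigma/(CnS)$, $\beta=\gamma_0S$ and $\gamma_1=\sigma/(Cn\chi)$. We use two families of separable potentials, each with its own regularizers:

$$V^{\rm I}_\gamma=\beta\|x_B\|_1+\beta\gamma\|x_{B^c}\|_1,\qquad V^{\rm II}_\gamma=\gamma\sum_i\bar f_i(x_i).$$

The schedule has four parts.

1. At $\lambda=0$, jump from $V^{\rm I}_0$ to $V^{\rm I}_{\gamma_1}$.
2. Raise $\lambda$ to $1$, raise $\gamma$ to $1$, and lower $\lambda$ to $0$.
3. At $\lambda=0$, jump from $V^{\rm I}_1$ to $V^{\rm II}_{\gamma_0}$.
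4. Raise $\lambda$ to $1$, raise $\gamma$ to $1$, and lower $\lambda$ to $0$.

**Jumps.** In the first jump, $0\le H\le\gamma_1\chi\,\beta\|x_B\|_1$, and $\beta\|x_B\|_1$ is a sum of $d$ standard exponentials. In the second, $|H|\le3nS\gamma_0$, because $|\bar f_i(y)-S|y||\le3S$. Both satisfy (C.1).

**Changing $\lambda$.** Let $\Psi^\epsilon$ be the sum, over all coordinates and intervals, of the terms $\psi_I$ with coefficients in $[-1,1]$. Let $\Psi$ be the sum with all coefficients one.

By Lemma 11(2) and (S3), the law of $\Psi^\epsilon$ has Poincaré constant at most $2n/\lambda$. Also $|\Psi^\epsilon|\le n$. So (S5) gives

$$\|\Psi^\epsilon-\mathbb E\Psi^\epsilon\|_{\exp}\le C\sqrt n\,T_\lambda.\tag{C.2}$$

We may therefore change $\lambda$ by $\sigma/(C\sqrt nT_\lambda)$ in one step.

The range $[0,1/n]$ takes $O(1/\sigma)$ steps, each with $T_\lambda=\sqrt n$. A range $[\lambda,2\lambda]$ above it takes $O(\sqrt{n\lambda}/\sigma)$ steps, each with time parameter at most $\lambda^{-1/2}$. Each of these $O(\log 2n)$ ranges contributes $O(\sqrt n/\sigma)$ to $\sum_jT_{\lambda_j}$.

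**Changing $\gamma$.** Here $\lambda=1$. Multiply $\gamma$ by $1+\eta$. Scaling a function by $1+\eta$ multiplies each of its terms $\psi_I$ by a factor in $[1,1+\eta]$. The regularizer thus changes by some $\eta\Psi^\epsilon$, which (C.2) controls.

In the second family, the remaining change is $\eta(V-\Psi)$, where $V$ is the full current potential. By (S6) and (C.2), its centered norm is $O(\eta\sqrt n)$.

In the first family, the remaining change is $\eta\beta\gamma\|x_{B^c}\|_1$. The regularizer of a multiple of $|y|$ is even, so $\hat x=0$ is central. For $i\notin B$ we have $\Delta_{g_i}(0,a)\ge2\beta\gamma a-4$, and hence $\rho_i\le6/(\beta\gamma)$. The change is therefore $6\eta\sqrt n$-Lipschitz for $\|\cdot\|_D$. By Lemma 5 and (S5), its centered norm is $\widetilde O(\eta\sqrt n)$.

In both families, (C.1) holds with $1/\eta=\widetilde O(\sqrt n)$. Since $\log(1/\gamma_0)$ and $\log(1/\gamma_1)$ are $\widetilde O(1)$, these parts take $\widetilde O(\sqrt n)$ steps. ∎

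### C.3 Proof of Theorem 4

**Sampling.** Let $\nu_j$ be $\pi_{j-1}$ conditioned on $|Y_j-1|\le c_0$. It is within $\delta$ of $\pi_{j-1}$, and $\nu_j\le(1+2c_0)\pi_j$.

By Cauchy–Schwarz, the means of $x_i$ under $\nu_j$ and $\pi_j$ differ by at most $\sqrt{2c_0}\,\sigma_i\le\sigma_i/36$, where $\sigma_i$ refers to $\pi_j$. Both laws have exponential tails at scale $\sigma_i$. By Bernstein's inequality, the mean of $C\Lambda$ independent points, each drawn from $\nu_j$ or $\pi_j$, is central for $\pi_j$ with probability $1-\delta$.

Suppose the particles are independent with law $\pi_{j-1}$ before phase $j$. Except with probability $\widetilde O(\delta)$, they can be coupled to agree with independent draws from $\nu_j$.

Now suppose that just before an update the particles are independent, with law $\pi_j$ if already updated and $\nu_j$ otherwise. Condition on all particles except the one being updated. This fixes $\hat x$ and leaves the law of the remaining particle unchanged.

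If $\hat x$ is central, Corollary 6 shows that the conditional law of the new particle is within $\widetilde O(\delta)$ of $\pi_j$. So the joint law is again within $\widetilde O(\delta)$ of the required product, and we couple it to that product.

By induction, the total probability of a failed coupling, a non-central $\hat x$ or a failed simulation is $\widetilde O(K\delta)\le\varepsilon/4$. By Corollary 6 and Lemma 7, the expected time outside these events is at most

$$\mathcal W=\widetilde O\Big(K\mathcal T+ns\kappa\sum_jT_{\lambda_j}\Big)=\widetilde O\big(\sqrt n\,\mathcal T+n^{3/2}s\kappa\big).$$

Abort after time $4\mathcal W/\varepsilon$. This adds at most $\varepsilon/4$ to the error and makes the overall expected time at most $2\mathcal W$. Appendix C.1 finishes the sampling claim.

**Integration.** Run the sampler once, storing one $\hat x$ and its basis $F$ for each phase. With probability $1-\widetilde O(K\delta)$, all the stored points are central. Using them, move $N=\lceil CK/\varepsilon^2\rceil$ fresh, independent particles through the schedule. This takes $\widetilde O(n^2s\kappa/\varepsilon^2)$ time, with a time cap as above.

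Write $\pi_j=e^{-V_j}dx_B/Z_j$, so that $Z_0=(2/\beta)^d$. Estimate $Z_j/Z_{j-1}$ by averaging $e^{V_{j-1}-V_j}$ over the particles just before phase $j$. Multiplying these estimates by $Z_0$ gives $Z_K\prod_j\bar Y_j$, where a bar denotes the average over particles.

For one particle, evaluate $\Xi_j=(Y_j-1)\mathbf 1\{|Y_j-1|\le c_0\}$ just before phase $j$. Except with negligible probability, $\bar Y_j=1+\bar\Xi_j$ for all $j$. Lemma 7(3) gives $|\mathbb E\Xi_j|\le\delta'$ for some $\delta'=\widetilde O(K\sqrt\delta)$.

To bound correlations, reweight the law of the particle before phase $j$ by $1+\Xi_j$. The result is within $O(\delta')$ of a probability measure bounded by $2\pi_j$. By Corollary 6, at every later phase it is again within $O(\delta')$ of the target. Therefore

$$|\mathbb E\,\Xi_j\Xi_{j'}|=O(\delta')\qquad(j<j').$$

So $\mathbb E(\sum_j\bar\Xi_j)^2$ and $\mathbb E\sum_j\bar\Xi_j^2$ are both at most $K/N+O(K^2\delta')$.

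Since $|\log(1+a)-a|\le a^2$ for $|a|\le c_0$, Markov's inequality gives $|\sum_j\log\bar Y_j|\le\varepsilon/3$ with probability at least $0.9$. By Appendix C.1, $Z_K$ is within a factor $1+\delta$ of the desired integral. ∎

## D Notations and Standard Facts

The Poincaré constant $C_P$ is the least constant with $\operatorname{Var}\varphi\le C_P\,\mathbb E\|\nabla\varphi\|^2$. We write $\|X\|_{\exp}=\inf\{a>0:\mathbb Ee^{|X|/a}\le2\}$.

**(S1) Prékopa's theorem.** Marginals of logconcave functions are logconcave.

**(S2) One dimension** [24]. A logconcave density on $\mathbb R$ with mean zero and variance one is at most $1$ everywhere and at least $1/16$ on $[-1/9,1/9]$. Its tails satisfy $\Pr(|X|>a)\le e^{1-a}$.

**(S3) Brascamp–Lieb inequality** [25]. Consider a density proportional to $e^{-\sum g_i(x_i)}$ on a convex subset of $L$, where $g_i''\ge q_i\ge0$ as distributions. Then $\operatorname{Var}\varphi\le\mathbb E\sum_i(\partial_i\varphi)^2/q_i(x_i)$, with $0/0=0$. This form follows from the smooth one by approximation.

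**(S4) E. Milman's theorem** [26]. Suppose that under a logconcave measure, every 1-Lipschitz function is within $a$ of some constant with probability at least $0.9$. Then $C_P\le Ca^2$.

**(S5) Concentration** [27]. Every 1-Lipschitz $\varphi$ satisfies $\|\varphi-\mathbb E\varphi\|_{\exp}\le C\sqrt{C_P}$.

**(S6) Potentials.** For a logconcave density proportional to $e^{-V}$ in dimension $d$, $\mathbb EV\le\min V+d$. Also $\|V-\mathbb EV\|_{\exp}\le C\sqrt d$ [28].

**(S7) Neumann problem.** Let $\mu\propto e^{-c\cdot z}$ on a polyhedron $Q$, and let $\varphi$ be bounded with mean zero. There is a gradient field $\xi\in H^1(\mu)$ with zero normal trace such that

$$\operatorname{div}\xi-c\cdot\xi=-\varphi,\qquad \mathbb E\|\xi\|^2\le C_P\,\mathbb E\varphi^2,\qquad \mathbb E\|\nabla\xi\|_{\rm HS}^2\le\mathbb E\varphi^2.$$

This is the usual Bochner estimate. To obtain it on a polyhedron, replace the walls by smooth convex penalties that vanish on $Q$, and solve $(\eta-\mathcal L)h=\varphi$ for the corresponding Langevin generator $\mathcal L$. Bochner's formula gives $\|\nabla^2h\|\le\|\mathcal Lh\|\le\|\varphi\|$ in $L^2$. Take weak limits on $Q$ as the penalties grow and then as $\eta\to0$, and put $\xi=\nabla h$.

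**(S8) Billiard flow** (see [29] for the standard flux argument). The flow of Algorithm 1 is almost surely defined for all time. It preserves $\mu\otimes\mathcal N(0,I)$ and is reversed by $v\mapsto-v$. In stationarity, collisions with facet $j$ at position $z$ and incoming velocity $v$ have intensity $(\mathbf n_j\cdot v)_-\,\mu(z)$ with respect to time, surface measure and the standard Gaussian measure.
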